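# On Learning Binary Perceptrons under Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact exponent of $1/\epsilon$ in the number of examples that a polynomial time algorithm needs to learn a perceptron with binary weights under a *mixture of product distributions*. The number of components is arbitrary, and each input has variance at least $v$ within each component. With unlimited time, $O(n/\epsilon)$ examples suffice. We give a polynomial time algorithm that returns binary weights from $\mathrm{poly}(n)\,\epsilon^{-1/v-\eta}$ examples, for any $\eta>0$, and we prove that the exponent $1/v$ cannot be lowered unless NP = RP. We also find the exact exponent when the hypothesis may use any fixed symmetric set of rational weight levels. For the levels $\{-1,0,+1\}$, it is $1/(4v(1-v))$ when $v\le 1/2$ and $1$ otherwise. With $L+1$ equally spaced levels, the exponent falls to its statistical limit $1$ if and only if $L\ge 1/v$. If the levels can be placed freely, $\Theta(1/\sqrt v)$ of them are necessary and sufficient.

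## 1 Introduction

Whether a perceptron can be trained to have binary weights depends strongly on the distribution of its inputs. For arbitrary distributions the problem is NP-hard (Pitt and Valiant 1988). For product distributions, Golea and Marchand (1993) solved it in polynomial time by reading each weight from the *influence* of its input. Marchand and Hadjifaradji (1994) extended this statistical approach to $k$-blocking distributions, where each input is shielded from the rest by at most $k$ others.

In this paper, we ask what happens when the inputs are independent only given a *hidden cause*. The examples then come from a mixture of product distributions. We place no limit on the number of components, and require only that each input have variance at least $v$ within each of them. Equivalently, the inputs come from an arbitrary distribution and then have their bits flipped at a fixed rate. This family runs from the uniform distribution at $v=1$ to all distributions at $v=0$. Already with two components, the correlation of an input with the label can have the wrong sign.

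We find that the problem remains polynomial for every fixed $v>0$, and that the hardness of the distribution-free case reappears as a cost in examples. Up to a polynomial in the number $n$ of inputs, efficient learning to error $\epsilon$ takes $\epsilon^{-1/v}$ examples, where exhaustive search takes $\epsilon^{-1}$. Every exponent above $1/v$ is achieved (theorem 1), and no exponent below it is achieved unless NP = RP (theorem 2).

Does it help to give the hypothesis a few more weight levels than the target? Both theorems hold for any finite symmetric set of rational levels, with a common exponent $\kappa$ given by a min-max formula. From this formula we find exactly how many equally spaced levels bring the exponent down to $1$. Levels crowded towards $\pm1$ do the same with about half as many bits per weight (theorem 3).

Tradeoffs between time and examples have been derived from cryptographic assumptions (Decatur *et al.* 2000) and from average-case assumptions (Daniely *et al.* 2013). Blanc *et al.* (2025) obtained them from worst-case hardness, for classes built for that purpose. Their bounds hold for all hypotheses. Ours concern hypotheses with discrete weights, as they must, since linear programming finds real weights. Perturbed inputs were studied for the real perceptron by Blum and Dunagan (2002), and bit flips by Kou and Meka (2025), whose agnostic learner returns a polynomial threshold function. To our knowledge, neither the learnability nor the lower bound proved here was known. The older tools that we use are credited where they appear.

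## 2 Definitions

Let $I=\{-1,+1\}$, and let $\mathrm{sgn}(t)$ be $+1$ for $t>0$ and $-1$ otherwise. The *target* is a binary perceptron
$$g(\mathbf x)=\mathrm{sgn}(\mathbf w\cdot\mathbf x-\theta),\qquad \mathbf w,\mathbf x\in I^n .$$
Without loss of generality, $\theta$ is one of the $n+2$ integers with $|\theta|\le n+1$ and $\theta\equiv n+1 \pmod 2$.

Fix a rational $0<\rho<1$, and put
$$\sigma=(1-\rho)/2,\qquad v=1-\rho^2=4\sigma(1-\sigma).$$
The family $\mathcal D_\rho$ consists of all mixtures of product distributions on $I^n$ whose means lie in $[-\rho,\rho]$. Equivalently, one draws a *centre* $\mathbf z\in I^n$ from an arbitrary distribution and flips each bit independently with probability $\sigma$. (A component with means $m_i$ arises from independent $z_i$ with means $m_i/\rho$.) The learner sees the flipped vector $\mathbf x$ and its correct label $g(\mathbf x)$, but not $\mathbf z$. Given the other inputs, $x_i$ takes each value with probability at least $\sigma$.

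For a function $f$ on $I^n$, let $\nabla f$ have the components
$$\nabla_if=\tfrac12\left(f|_{x_i=+1}-f|_{x_i=-1}\right).$$
Put $\beta_i=P(\nabla_ig\neq0)$ and $\beta=\min_i\beta_i$. Then $E(\nabla_ig)=w_i\beta_i$. Under a product distribution, $2w_i\beta_i$ is the influence of Golea and Marchand.

An *alphabet* is a fixed finite set $A=-A$ of rationals in $[-1,1]$ that contains $\pm1$. Its least positive element is $a_0$. An *$A$-perceptron* has weights in $A$ and any threshold. If $a\le t\le b$ for consecutive levels $a<b$ of $A$, put
$$r(t)=(b-t)(t-a).$$
To *round* $t$ is to replace it at random by $a$ or $b$, with mean $t$. The result has variance $r(t)$. No $A$-valued variable $X$ with mean $t$ has a smaller variance, because $(X-a)(X-b)\ge0$.

A learner may also shrink its weights and threshold by a common factor $\tau$. For $0<\tau\le1$ and $|c|\le1$, define
$$F(\tau,c)=\frac{r(\tau c)}{\tau^2}+vc^2 . \tag{1}$$
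The two terms are the variances due to rounding and to the bit flips. Our exponent is
$$\kappa=\frac Vv,\qquad V=\sup_\nu\ \min_{a_0\le\tau\le1}\int F(\tau,c)\,d\nu(c), \tag{2}$$
where $\nu$ ranges over the probability measures on $[-1,1]$. The point mass at $1$ gives $V\ge v$, and $r(c)\le1-c^2$ gives $V\le1$.

Since $r$ is $2$-Lipschitz, $F(\tau,\cdot)$ is $(4/a_0)$-Lipschitz for $\tau\ge a_0$. For $\tau\le a_0$, the first term of eq. (1) equals $a_0|c|/\tau-c^2$ if $0\in A$, and $a_0^2/\tau^2-c^2$ otherwise. Hence
$$F(\tau,c)\ge F(a_0,c)\qquad\text{for } \tau\le a_0 . \tag{3}$$

## 3 PAC Learning under Mixtures

### 3.1 The Learning Model

The error of a hypothesis $h$ is $P(h\ne g)$. An algorithm *learns with alphabet $A$* if, for every target, every distribution in $\mathcal D_\rho$ and all $0<\epsilon,\delta<1$, it returns with probability at least $1-\delta$ an $A$-perceptron of error at most $\epsilon$. It is *efficient* if its running time is polynomial in $n$, $1/\epsilon$ and $1/\delta$. It *has exponent $\kappa'$* if, for some constant $C$, it uses at most $Cn^C\epsilon^{-\kappa'}$ examples when $\delta=1/4$.

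Constants may depend on $\rho$ and $A$. We allow coins with rational bias, since fair coins simulate them up to an exponentially small error.

We use two standard bounds (Blumer *et al.* 1989). With probability $1-\delta$, every binary perceptron consistent with $O((n+\ln(1/\delta))/\epsilon)$ examples has error at most $\epsilon$. The same holds for real perceptrons with $O((n\ln(2/\epsilon)+\ln(1/\delta))/\epsilon)$ examples.

### 3.2 The Learning Algorithm

The algorithm tries two methods and keeps the better result:

1. Fitting a real perceptron and clipping its weights. This succeeds when the influences are large enough.
2. Training with randomly rounded weights. This succeeds when most centres are far from the decision boundary.

We will show that one of the two conditions always holds. The first method is an old heuristic, and its analysis is short.

**Lemma 1** *If a real perceptron $f$ has error less than $\sigma\beta$, then the signs of its weights are $w_1,\dots,w_n$.*

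**Proof:** Suppose that the $i$th weight of $f$ is zero or has sign $-w_i$. Fix the other inputs so that $\nabla_ig\neq0$. Then $g$ increases with $w_ix_i$ and $f$ does not, so $f$ is wrong for one of the two values of $x_i$. Its error is therefore at least $\sigma\beta_i$. □

To measure the distance of the centres from the boundary, put $\mu(\mathbf z)=\rho\,\mathbf w\cdot\mathbf z-\theta$, and let
$$T(t)=\exp\left(-\frac{t^2}{2Vn+2t/a_0}\right)\quad(t\ge0),\qquad T(t)=1\quad(t<0).$$
The function $T$ is nonincreasing. Consider a sum of independent variables, each bounded by $1/a_0$ in absolute value, with total variance at most $Vn$. By Bernstein's inequality, it falls below its mean by $t$ or more with probability at most $T(t)$. Define
$$T_{\mathbf z}=T(|\mu(\mathbf z)|-1),\qquad \Gamma=E(T_{\mathbf z}).$$

The next lemma takes the place of the influence gap of Golea and Marchand, and it is the source of the exponent.

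**Lemma 2** *There are constants $c_0,C_0>0$ such that, if $1\le\ell\le c_0n$ and $\Gamma\ge2e^{-\ell}$, then*
$$\beta\ge\frac1n\exp(-\kappa\ell-C_0\Lambda),\qquad\text{where }\Lambda=1+\ell^{3/2}n^{-1/2}.$$

**Proof:** Let $M=2\sqrt{n\ell}+1$. For small $c_0$ we have $T(M-1)\le e^{-\ell}$, so
$$E\left(T_{\mathbf z}\,1_{|\mu(\mathbf z)|\le M}\right)\ge e^{-\ell}. \tag{4}$$
Fix an index $i$, and condition on a centre for which $\mu=\mu(\mathbf z)$ satisfies $|\mu|\le M$. Expanding the definition of $T$ gives
$$T_{\mathbf z}\le\exp\left(-\frac{\mu^2}{2Vn}+O(\Lambda)\right). \tag{5}$$

Let $S=\sum_{j\ne i}w_jx_j$. By the parity of $\theta$, we have $\nabla_ig\ne0$ exactly when $S=\theta$. Put $\mu'=E(S)-\theta$, so that $|\mu'-\mu|\le1$. The function $K(\lambda)=\ln E\,e^{\lambda(S-E(S))}$ satisfies $K''(0)=v(n-1)$, and $|K'''|=O(n)$ everywhere. For small $c_0$, the equation $K'(\lambda)=-\mu'$ therefore has a solution with $|\lambda|=O(\sqrt{\ell/n})$.

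Reweight the distribution by $e^{\lambda S}$. The inputs remain independent, and $S$ now has mean $\theta$. If the expected number of successes in independent trials is an integer, then it is a most probable number of successes (Darroch 1964). Since $S$ takes $n$ values, the reweighted probability of $S=\theta$ is at least $1/n$. Undoing the reweighting,
$$P(S=\theta\mid\mathbf z)\ge\tfrac1n\,e^{K(\lambda)+\lambda\mu'}.$$
Moreover,
$$K(\lambda)+\lambda\mu'=\tfrac12v(n-1)\lambda^2+\lambda\mu'+O(n|\lambda|^3)\ge-\frac{\mu^2}{2vn}-O(\Lambda).$$
Since $\kappa=V/v$, comparison with eq. (5) gives
$$T_{\mathbf z}^{\,\kappa}\le n\,e^{O(\Lambda)}P(\nabla_ig\ne0\mid\mathbf z).$$
We average over the centres with $|\mu|\le M$. As $\kappa\ge1$, Jensen's inequality and eq. (4) yield $e^{-\kappa\ell}\le ne^{O(\Lambda)}\beta_i$. □

We turn to the second method, and suppose for now that $\theta$ is known. The learner keeps a vector $\mathbf u\in[-1,1]^n$, initially zero. For each new example it does the following:

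- It chooses $\tau\in[a_0,1]$ to minimize $\sum_iF(\tau,u_i)$.
- It rounds each $\tau u_i$ independently to a level $W_i$, and forms $h(\mathbf x)=\mathrm{sgn}(\mathbf W\cdot\mathbf x-\tau\theta)$.
- It adds $\zeta\mathbf U$ to $\mathbf u$ and truncates each coordinate to $[-1,1]$, where
$$\mathbf U=\big(g(\mathbf x)-h(\mathbf x)\big)\,\mathbf x+v\,\nabla h(\mathbf x),\qquad \zeta=\frac{\sigma}{6n}. \tag{6}$$

Taking for $\nu$ the empirical distribution of the $u_i$ in eq. (2), we get
$$\sum_iF(\tau,u_i)\le Vn. \tag{7}$$
This sum is piecewise quadratic in $1/\tau$ with $O(n)$ pieces, and $\mathbf u$ stays on a fixed rational grid. So each step takes polynomial time.

Randomized rounding goes back to Raghavan and Thompson (1987). Training real weights through their rounded copies is the idea of BinaryConnect (Courbariaux *et al.* 2015). The term $v\nabla h$ is our addition. It cancels the correlation between the hypothesis and the bit flips, so that on average the rule trains on the hidden centres. We analyze it with the usual potential $\|\mathbf u-\mathbf w\|^2$ of the perceptron convergence theorem.

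**Lemma 3** *The hypotheses $h_1,\dots,h_m$ formed in the first $m$ steps satisfy*
$$\frac1m\sum_{t=1}^mE(\text{error of }h_t)\le\frac{2n^2}{\sigma m}+6n\Gamma .$$

**Proof:** Consider one step, with $\mathbf u$ fixed. Probabilities are over the example and the rounding. Any function can be written as $f=f_0+x_i\nabla_if$, where neither $f_0$ nor $\nabla_if$ depends on $x_i$. Since $E(x_i\mid\mathbf z)=\rho z_i$, this gives the standard identity
$$E(f\,\mathbf x\mid\mathbf z)=\rho\,\mathbf z\,E(f\mid\mathbf z)+v\,E(\nabla f\mid\mathbf z).$$
Applying it to $f=g-h$, we obtain
$$(\mathbf w-\mathbf u)\cdot E(\mathbf U)=E\big[\rho\,(\mathbf w-\mathbf u)\cdot\mathbf z\ E(g-h\mid\mathbf z)\big]+v\sum_i\beta_i(1-w_iu_i). \tag{8}$$
The last sum is nonnegative because $|u_i|\le1$.

Fix $\mathbf z$. Let $y=\mathrm{sgn}\,\mu(\mathbf z)$ and $\Delta=y\rho\,(\mathbf w-\mathbf u)\cdot\mathbf z$, so that $|\Delta|\le2n$. Put
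$$e_h=P(h\ne y\mid\mathbf z),\qquad e_g=P(g\ne y\mid\mathbf z),\qquad d_{\mathbf z}=P(h\ne g\mid\mathbf z)\le e_h+e_g .$$
The bracket in eq. (8) equals $2\Delta(e_h-e_g)$.

Given $\mathbf z$, the variables $W_ix_i/\tau$ are independent, with means $\rho u_iz_i$ and variances $F(\tau,u_i)$. Thus $y(\mathbf W\cdot\mathbf x/\tau-\theta)$ has mean $|\mu|-\Delta$, and eq. (7) gives $e_h\le T(|\mu|-\Delta)$. In the same way, $e_g\le T(|\mu|)\le T_{\mathbf z}$. There are two cases.

*Case $\Delta\ge1$.* The bracket is at least $2e_h-4nT_{\mathbf z}\ge2d_{\mathbf z}-(4n+2)T_{\mathbf z}$.

*Case $\Delta<1$.* Now $e_h\le T_{\mathbf z}$ as well, so $d_{\mathbf z}\le2T_{\mathbf z}$. The bracket is at least $-4nT_{\mathbf z}\ge2d_{\mathbf z}-(4n+4)T_{\mathbf z}$.

With $d=E(d_{\mathbf z})$, we conclude that
$$(\mathbf w-\mathbf u)\cdot E(\mathbf U)\ge2d-8n\Gamma. \tag{9}$$

If $\nabla_ih\ne0$, then $h\ne y$ for one of the two values of $x_i$. Hence $P(\nabla_ih\ne0\mid\mathbf z)\le e_h/\sigma\le(d_{\mathbf z}+T_{\mathbf z})/\sigma$, and
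$$E\|\mathbf U\|^2\le8nd+\frac{2n}{\sigma}(d+\Gamma)\le\frac{d+\Gamma}{\zeta}. \tag{10}$$
Truncation does not increase the distance to $\mathbf w$. By eqs. (9) and (10), the expected change of $\|\mathbf u-\mathbf w\|^2$ is at most $-3\zeta d+18\zeta n\Gamma$. This potential starts at $n$ and is never negative. Summing over the steps proves the lemma. □

The complete algorithm is given in fig. 1.

**Theorem 1** *For every alphabet $A$ and every $\eta>0$, an efficient algorithm learns with alphabet $A$ from*
$$O\!\left(n^2\,(n/\epsilon)^{\kappa+\eta}\ln(2/\delta)\right)$$
*examples.*

**Proof:** Let $\ell=\ln(192n/\epsilon)$, and choose $0<c_1\le c_0$ with $C_0\sqrt{c_1}\le\eta/2$. If $\ell>c_1n$, then $2^n$ is polynomial in $n/\epsilon$, and the exhaustive search of step 1 is efficient. Assume that $\ell\le c_1n$.

If $\Gamma\ge2e^{-\ell}$, lemma 2 gives $1/\beta=O(n(n/\epsilon)^{\kappa+\eta/2})$. With probability at least $1-\delta/3$, the real perceptron of step 2 then has error at most $\sigma\beta/2$. By lemma 1, the list contains $g$ itself.

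If $\Gamma<2e^{-\ell}$, then $6n\Gamma\le\epsilon/16$. By lemma 3, each run of step 3 with the correct threshold adds a hypothesis of expected error at most $\epsilon/8$. Its error is at most $\epsilon/4$ with probability at least $1/2$. So, with probability at least $1-\delta/3$, the list contains such a hypothesis.

Multiplicative Chernoff bounds show that the following holds in step 4 with probability at least $1-\delta/3$. Every listed hypothesis with error at most $\epsilon/4$ has test error below $\epsilon/2$, and every one with error above $\epsilon$ has test error above $\epsilon/2$. The output then has error at most $\epsilon$. Each step stays within the stated number of examples. □

The constant $\eta$ matters only for extremely small errors. If $\ell\le n^{1/3}$, then $\Lambda\le2$, and the same proof replaces the factor $(n/\epsilon)^\eta$ by $\ln(n/\epsilon)$.

## 4 Optimality of the Exponent

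A learner with too few examples may never see one that has crossed the decision boundary. Its labels can then be produced without knowing the target, and it is left to solve a hard integer problem. Blanc *et al.* (2025) also use labels that are valid only for small samples. For hardness at margins of order $\sqrt n$, the closest earlier result is that of Charikar *et al.* (2011) on discrepancy. We need the exact constant in a Gaussian tail, and we get it by forcing every good hypothesis to have nearly the variance of eq. (2).

### 4.1 The Hard Distribution

We use two published results.

*Label Cover* (Arora *et al.* 1998; Raz 1998; see Feige 1998 for regularity). An instance is a bipartite graph, regular on each side, with a map $\pi_e:[R]\to[R]$ on each edge $e=(p,q)$. A labeling $(j_p)$ of the vertices satisfies $e$ if $\pi_e(j_p)=j_q$. For every $\gamma>0$, there is an $R$ for which it is NP-hard to distinguish *yes* instances, where some labeling satisfies all edges, from *no* instances, where none satisfies more than a fraction $\gamma$.

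*Kolmogorov's lower bound* (Ledoux and Talagrand 1991, lemma 8.1). For each $\alpha>0$ there are $t_0,\lambda_0>0$ with the following property. Let $S$ be a sum of independent centred variables bounded by $B$, and let $s^2$ be its variance. If $t\ge t_0$ and $tB\le\lambda_0s$, then $P(S>ts)\ge\exp(-(1+\alpha)t^2/2)$.

Fix an integer $k\ge1$ and rationals $0<V'<V''<V$. Since $F$ is uniformly continuous on $[a_0,1]\times[-1,1]$, we can choose a measure $\nu$ and then $\gamma>0$ so that
$$\min_{a_0\le\tau\le1}\int F(\tau,c)\,d\nu(c)-\frac4{a_0}\sqrt{2\gamma}>V'', \tag{11}$$
where $\nu$ has finitely many atoms, all rational and in $(-1,1)$, with rational masses. This fixes $R$.

Generate a random $f\in I^R$ by drawing $c$ from $\nu$ and then taking independent signs of mean $c$. Let $\omega(f)>0$ be the probability of $f$. This is a mixture of biased long codes (Dinur and Safra 2005).

Take an instance with $N$ vertices and edges in total. We may assume $N$ large. For each vertex $p$ and each $f\in I^R$, create a *block* of inputs whose size is even and proportional to $\omega(f)$, with $n=\Theta(N^4)$ inputs in all. Asymptotic notation refers to $n\to\infty$ with the above constants fixed. It is uniform over instances and weight vectors.

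Let $G$ be the union of the blocks with $f=\mathbf 1=(1,\dots,1)$, so that $|G|=\omega(\mathbf 1)n$. For a weight vector $\mathbf W$, let $\tau$ be its average over $G$, and $\overline W(p,f)$ its average over the block $(p,f)$. Let $f_j$ be $+1$ at $j$ and $-1$ elsewhere, and put $Y_p(j)=(\tau+\overline W(p,f_j))/2$. Consider the conditions
$$Y_p(j)\ge0,\qquad\sum_jY_p(j)=\tau,\qquad\overline W(p,f)=\sum_jf(j)Y_p(j),\qquad Y_q(j')=\sum_{j:\,\pi_e(j)=j'}Y_p(j). \tag{12}$$
The first three are imposed at all vertices, and the last on all edges $e=(p,q)$. They amount to $O(N)$ inequalities $\mathbf d\cdot\mathbf W\ge0$, in which the entries of $\mathbf d$ are $O(N/n)=O(n^{-3/4})$.

Let $Q$ be the distribution that uses each of the following procedures with probability $1/2$.

- *Check.* Choose one of the inequalities uniformly. Draw $\mathbf x$ from the product distribution with means
$$\lceil n^{2/3}\rceil\,\mathbf d+\frac{\lceil n^{3/5}\rceil}{|G|}\,\mathbf 1_G .$$
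- *Pairing.* Choose a uniform perfect matching inside each block. Independently for each matched pair, set $(z_i,z_j)$ to $(1,-1)$ or $(-1,1)$ with equal probability. Draw $\mathbf x$ from the product distribution with means
$$(\rho-\lambda)\,\mathbf z+\lambda\mathbf 1_G,\qquad\lambda=\mu/|G|,$$
where $\mu$ is a positive integer with $\mu^2=(2+o(1))\,kn\ln n$.

For large $n$, all these means lie in $[-\rho,\rho]$. Hence $Q\in\mathcal D_\rho$, and $Q$ can be sampled in polynomial time.

**Lemma 4** *For a yes instance, some $\mathbf w\in I^n$ satisfies $Q(\mathbf w\cdot\mathbf x\le0)\le n^{1-k/v}$.*

**Proof:** Take a labeling that satisfies all edges, and give every input of the block $(p,f)$ the weight $f(j_p)$. Then $\tau=1$ and $Y_p$ is the indicator of $j_p$, so eq. (12) holds.

In a check, $\mathbf w\cdot\mathbf x$ has mean at least $n^{3/5}$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-n^{1/5}/2)$.

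In a pairing, $\mathbf w\cdot\mathbf z=0$. Given $\mathbf z$, the sum $\mathbf w\cdot\mathbf x$ has mean $\mu$ and variance at most $(v+4\lambda)n$. By Bernstein's inequality, it is nonpositive with probability at most
$$\exp\left(-\frac{\mu^2}{2(v+4\lambda)n+2\mu}\right)=n^{-k/v+o(1)}.\qquad\square$$

### 4.2 The Lower Bound

Write $\overline W_i$ for the average of $\mathbf W$ over the block that contains $i$, and define
$$\Psi=\sum_i(W_i-\overline W_i)^2+v\sum_i\overline W_i^{\,2}=\rho^2\sum_i(W_i-\overline W_i)^2+v\|\mathbf W\|^2. \tag{13}$$
We will see that $\Psi$ controls the variance of $\mathbf W\cdot\mathbf x$ in a pairing. First we show that it is large for a no instance.

**Lemma 5** *Suppose that, for a no instance, $\mathbf W\in A^n$ satisfies eq. (12) up to additive errors $O(n^{-1/15})$, and that $\tau>0$. Then $\Psi\ge V''n\tau^2$.*

**Proof:** Let $\tau_0=va_0\,\omega(\mathbf 1)$. Since $W_i^2\ge a_0|W_i|$, we have $\Psi\ge va_0\tau|G|=\tau_0\tau n$. This settles the case $\tau\le\tau_0$, because $V''<1$.

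Let $\tau>\tau_0$. Normalize the positive part of $Y_p$ to a probability vector $P_p$. By eq. (12),
$$\overline W(p,f)=\tau X(p,f)+o(1),\qquad\text{where } X(p,f)=\sum_jf(j)P_p(j)\in[-1,1].$$
Also, for each edge $e=(p,q)$, the vector $P_q$ is within $o(1)$ of the image of $P_p$ under $\pi_e$.

Label each vertex $p$ independently according to $P_p$. The edge $(p,q)$ is satisfied with probability $\|P_q\|^2+o(1)$. This is at least $\|P_p\|^2-o(1)$, since merging probabilities can only increase the sum of their squares. The average over the edges is at most $\gamma$. By regularity, the average of $\|P_p\|^2$ over all vertices is at most $2\gamma$.

Now choose an input uniformly. Its block $(p,f)$ is obtained by choosing $p$ uniformly, then $c$ from $\nu$, and then $f$ given $c$. Given $p$ and $c$, the variable $X$ has mean $c$ and variance at most $\|P_p\|^2$. Hence $E|X-c|\le\sqrt{2\gamma}$.

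Within each block, the weights have variance at least $r(\overline W)$. With $\tau'=\max(\tau,a_0)$, eq. (3) and the Lipschitz bound give
$$\begin{aligned}\frac\Psi n&\ge E\left[r(\overline W)+v\overline W^2\right]\ge\tau^2E\,F(\tau,X)-o(1)\\&\ge\tau^2\left(\int F(\tau',c)\,d\nu(c)-\frac4{a_0}\sqrt{2\gamma}\right)-o(1).\end{aligned}$$
The lemma follows from eq. (11), since $\tau_0$ is a positive constant. □

**Lemma 6** *For a no instance, every $\mathbf W\in A^n$ satisfies $Q(\mathbf W\cdot\mathbf x\le0)\ge n^{-2-k/V'}$.*

**Proof:** Suppose that $\mathbf W$ violates the bound.

Each check has probability at least $1/n$, and within it $\mathbf W\cdot\mathbf x$ has variance at most $n$. By Chebyshev's inequality, its mean $\lceil n^{2/3}\rceil\,\mathbf d\cdot\mathbf W+\lceil n^{3/5}\rceil\tau$ must exceed $-2\sqrt n$. So eq. (12) holds up to $O(n^{-1/15})$, and lemma 5 applies if $\tau>0$.

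Next, $\mathbf W$ has at least $n^{1/3}$ nonzero entries. Indeed, deleting $\lambda\mathbf 1_G$ from the means makes the pairing distribution symmetric under $\mathbf x\mapsto-\mathbf x$. The two distributions can be coupled so that each input differs with probability at most $\lambda$. Fewer nonzero entries would therefore give $Q(\mathbf W\cdot\mathbf x\le0)\ge\frac12(\frac12-\lambda n^{1/3})=\frac14-o(1)$.

Now condition on the matching in a pairing, but not on $\mathbf z$. Then $\mathbf W\cdot\mathbf x$ is a sum of independent bounded terms, one for each pair, and has mean $\mu\tau$. Its variance $s^2$ satisfies
$$(\rho-\lambda)^2\sum_{\text{pairs}}(W_i-W_j)^2+v\|\mathbf W\|^2\ \le\ s^2\ \le\ 2\|\mathbf W\|^2\le\frac{2\Psi}v .$$
In a block of size $B$, the sum over the pairs has expectation $\frac B{B-1}\sum_i(W_i-\overline W_i)^2$. By eq. (13), the average of $s^2$ over the matchings is thus at least $(1-o(1))\Psi$.

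Fix $\alpha>0$ with $(1-\alpha)V''>V'$. The bounds on $s^2$ show that $s^2\ge(1-\alpha)\Psi$ for a fraction at least $\alpha v/4$ of the matchings. Take such a matching, and put
$$t=\frac{\mu}{\sqrt{(1-\alpha)V''n}}.$$
Then $ts\ge\mu\tau$, by lemma 5 if $\tau>0$ and trivially otherwise. Also $t=\Theta(\sqrt{\ln n})$ and $s^2\ge va_0^2n^{1/3}$, so $t\to\infty$ and $t/s\to0$. Kolmogorov's bound shows that $\mathbf W\cdot\mathbf x\le0$ with conditional probability at least
$$\exp\left(-(1+o(1))\,t^2/2\right)\ge n^{-k/V'}.$$
Hence $Q(\mathbf W\cdot\mathbf x\le0)\ge(\alpha v/8)\,n^{-k/V'}$, a contradiction. □

For large $k$, the ratio of the exponents in lemmas 4 and 6 approaches $V'/v$, which can be taken arbitrarily close to $\kappa$.

**Theorem 2** *Unless NP = RP, no efficient algorithm that learns with alphabet $A$ has an exponent $\kappa'<\kappa$.*

**Proof:** Suppose that such an algorithm uses at most $m=Cn^C\epsilon^{-\kappa'}$ examples, with $C\ge1$.

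We first exclude $\kappa'<1$, which needs no assumption. Take the uniform distribution and a large constant $k$. Consecutive binomial tails differ by a factor of at most $n+1$. So, for large $n$, there is a $\theta>0$ with $n^{-k}\le P(\sum_ix_i>\theta)\le(n+1)n^{-k}$. Put $\epsilon=n^{-k}/2$. No hypothesis is within $\epsilon$ of both targets $\mathrm{sgn}(\pm\sum_ix_i-\theta)$. Yet with probability $1-o(1)$, both targets label all $m$ examples $-1$. The algorithm cannot succeed on each with probability $3/4$.

Now let $1\le\kappa'<\kappa$. Choose $V'$ with $\kappa'v<V'<V$, and put $\epsilon=n^{-3-k/V'}$. Choose $k$ so that $k/V'$ is an integer, and so large that
$$m\,n^{1-k/v}=Cn^{\,C+1+3\kappa'-k(1/v-\kappa'/V')}=o(1). \tag{14}$$
In particular, $n^{1-k/v}\le\epsilon$ for large $n$.

Given a Label Cover instance, give the algorithm examples $\langle y\mathbf x,y\rangle$, where $\mathbf x$ is drawn from $Q$ and $y$ is an independent fair sign. The distribution of $y\mathbf x$ belongs to $\mathcal D_\rho$. Reject unless the algorithm returns an $A$-perceptron $h$ within its bounds on time and examples. Let $\mathbf W$ be the weights of $h$. Draw $\lfloor1/(100\epsilon)\rfloor$ new points from $Q$, and accept if all of them satisfy $\mathbf W\cdot\mathbf x>0$. This takes polynomial time.

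For a no instance, lemma 6 gives $Q(\mathbf W\cdot\mathbf x\le0)\ge n\epsilon$, so we accept with probability $o(1)$.

For a yes instance, let $g=\mathrm{sgn}(\mathbf w\cdot\mathbf x)$, with $\mathbf w$ from lemma 4. By eq. (14), all the supplied labels agree with $g$ with probability $1-o(1)$. So $h$ has error at most $\epsilon$ with probability at least $3/4-o(1)$, and in that event $P(h(y\mathbf x)\ne y)\le2\epsilon$. Whatever the threshold of $h$, the equalities $h(\mathbf x)=+1$ and $h(-\mathbf x)=-1$ together imply $\mathbf W\cdot\mathbf x>0$. Hence $Q(\mathbf W\cdot\mathbf x\le0)\le4\epsilon$. We accept with probability at least $3/4-0.04-o(1)>2/3$.

Thus NP is contained in BPP, which implies NP = RP. □

## 5 The Exponent as a Function of the Weight Levels

By theorems 1 and 2, if NP ≠ RP, then $\kappa$ is the infimum of the exponents of efficient learners. We now evaluate it.

### 5.1 Binary and Ternary Weights

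**Corollary 1** *For $A=\{-1,+1\}$, we have $\kappa=1/v$. For $A=\{-1,0,+1\}$, we have*
$$\kappa=\begin{cases}\dfrac1{4v(1-v)}&\text{if }v\le1/2,\\[2mm]1&\text{if }v\ge1/2.\end{cases}$$

**Proof:** In both cases $a_0=1$, so $V=\max_cF(1,c)$. For binary weights, $F(1,c)=1-(1-v)c^2$, which is largest at $c=0$. For ternary weights, $F(1,c)=|c|-(1-v)c^2$, which is largest at $|c|=\min\{1,1/(2-2v)\}$. □

The algorithm of Golea and Marchand sets a weight to zero when it finds no influence. Under mixtures, this freedom lowers the exponent for every $v<1$, although the target has no zero weights.

### 5.2 Reaching the Statistical Limit

We next ask which alphabets have $\kappa=1$, the exponent of exhaustive search.

**Lemma 7** *(a) If $\arccos a-\arccos b\le2\arcsin\sqrt v$ for all consecutive levels $a<b$, then $\kappa=1$.*

*(b) If some probability measure $\nu'$ satisfies $\int F(\tau,c)\,d\nu'(c)>v$ for every positive $\tau\in A$, then $\kappa>1$.*

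**Proof:** (a) Write $\arccos a=\phi+\psi$ and $\arccos b=\phi-\psi$, so that $\sin^2\psi\le v$. For all $c$,
$$(1-c^2)\sin^2\psi-(b-c)(c-a)=(c\cos\psi-\cos\phi)^2\ge0 .$$
Hence $r(c)\le v(1-c^2)$, that is, $F(1,c)\le v$.

(b) We have $F(\tau,1)\ge v$, with equality only for $\tau\in A$. The set of $\tau\in[a_0,1]$ with $\int F\,d\nu'\le v$ is compact and misses $A$. On this set, $F(\tau,1)-v$ is bounded below by a positive constant. Let $\nu$ be the point mass at $1$, mixed with a small enough positive amount of $\nu'$. Then the continuous function $\int F\,d\nu$ exceeds $v$ on all of $[a_0,1]$. □

**Theorem 3** *(a) The alphabet of $L+1$ equally spaced levels has $\kappa=1$ if and only if $L\ge1/v$.*

*(b) Every alphabet of $L+1$ levels with $L<1/\sqrt v$ has $\kappa>1$. Some alphabet with $L=\lceil\pi/(2\sqrt v)\rceil$ has $\kappa=1$.*

**Proof:** (a) The gaps that are widest in angle are the two at the ends, with angle $\arccos(1-2/L)=2\arcsin\sqrt{1/L}$. So lemma 7(a) applies when $L\ge1/v$.

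Otherwise, choose $0<t<\min\{1,\,2/L-2v\}$. For every positive $\tau\in A$,
$$F(\tau,1-t)=\frac{2t}{L\tau}-t^2+v(1-t)^2\ge v+t\left(\frac2L-2v-t\right)>v .$$
Lemma 7(b) applies, with the point mass at $1-t$.

(b) Let $\nu'$ be uniform on $[-1,1]$, and let $\tau\in A$ be positive. Then $r(\tau c)/\tau^2$ is the rounding variance of the alphabet $(A/\tau)\cap[-1,1]$. This alphabet has at most $L$ gaps, whose lengths $\Delta_j$ add up to $2$. By convexity,
$$\int F(\tau,c)\,d\nu'(c)=\frac1{12}\sum_j\Delta_j^3+\frac v3\ge\frac2{3L^2}+\frac v3 ,$$
which exceeds $v$ when $L<1/\sqrt v$.

For $L=\lceil\pi/(2\sqrt v)\rceil$, the Chebyshev points $\cos(j\pi/L)$, $0\le j\le L$, have angular gaps $\pi/L\le2\sqrt v<2\arcsin\sqrt v$. Lemma 7(a) applies to any sufficiently close symmetric rational approximation of them that keeps the endpoints. □

The following table illustrates these results. The last two columns give numbers of levels that achieve $\kappa=1$.

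| Flip rate $\sigma$ | $\kappa$, binary | $\kappa$, ternary | Equally spaced (least) | Chebyshev (sufficient) |
|---|---|---|---|---|
| 0.25 | 1.33 | 1 | 3 | 3 |
| 0.10 | 2.78 | 1.09 | 4 | 4 |
| 0.01 | 25.25 | 6.57 | 27 | 9 |

## 6 Summary

Binary perceptrons can be learned in polynomial time under any mixture of product distributions whose inputs have variance at least $v$ in each component. Unless NP = RP, the exponent of $1/\epsilon$ in the sample size is exactly $1/v$ for binary hypotheses, and it is given by eq. (2) for any other alphabet. It is determined by two Gaussian tails. One gives the chance that an example reaches the decision boundary and reveals the weights. The other gives the chance that a rounded hypothesis makes a mistake. The exponent falls to $1$ with $\lceil1/v\rceil+1$ equally spaced levels, or with $\Theta(1/\sqrt v)$ well placed ones.

We have kept $v$ and the alphabet fixed as $n$ grows, and have not tried to optimize the power of $n$.

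---

**Algorithm** *CLIP-OR-ROUND*$(n,\epsilon,\delta)$

**Parameters:** $\rho$, $A$ and $\eta$ are fixed. The constant $c_1$ is chosen in the proof of theorem 1, and $C_1$ is a sufficiently large constant.

**Output:** an $A$-perceptron.

**Description:**

1. (Is $\epsilon$ exponentially small?) If $\ln(192n/\epsilon)>c_1n$, draw $C_1(n+\ln(1/\delta))/\epsilon$ examples. Find a consistent binary perceptron by exhaustive search, and return it.
2. (Clip) Draw $C_1n^2(n/\epsilon)^{\kappa+\eta}\ln(2/\delta)$ examples. Find a consistent real perceptron by linear programming, and replace its weights by their signs. Start a list with this weight vector, combined with each of the $n+2$ thresholds.
3. (Round) For each of the $n+2$ thresholds, repeat $\lceil\log_2(3/\delta)\rceil$ times:
   - (a) Starting from $\mathbf u=0$, run the rule of eq. (6) on $\lceil32n^2/(\sigma\epsilon)\rceil$ new examples.
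   - (b) Add to the list one of the hypotheses formed in this run, chosen uniformly.
4. (Select) Draw $C_1\ln(2n/\delta)/\epsilon$ new examples. Return the listed hypothesis that makes the fewest mistakes on them.

Figure 1: The learning algorithm for mixtures of product distributions.
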